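# The Storage Needed to Absorb Long-Memory Forecast Errors Under Optimal Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage plant that absorbs forecast errors fails if its state of charge leaves its headroom at any hour, and thermal reserves can be redispatched to prevent this as the errors are observed. We determine how much headroom the best such redispatch needs. For an arbitrary error process, a policy that computes one median per hour fails at most twice as often as the optimal causal policy. For Gaussian errors with any covariance, the optimal failure probability is governed by pairs of futures that share a past. This gives its exact exponent and reduces reserve sizing, asymptotically, to a linear program. For stationary errors with Hurst exponent $H$, the least headroom over $n$ hours is asymptotic to an explicit constant times $(\log n)^{1/(2-2H)}$. Without memory, the best causal operator needs twice the headroom of an operator who knows the future, whereas at $H=0.9$ the excess is below 0.01%. Every affine policy needs at least twice the optimal headroom when $H\ge\frac12$, and more than sixteen times as much at $H=0.9$.

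**Index Terms.** Energy storage, long memory, joint chance constraints, recourse, approximation algorithms, large deviations, reserve scheduling.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n,\ \mathcal F_t,\ \mathbb E_t$ | Horizon, information at hour $t$ and conditional expectation. |
| $e_t,\ X_t$ | Forecast error and its cumulative sum. |
| $E,\ R_t,\ R(t,s]$ | Energy headroom, thermal reserve and $\sum_{t<h\le s}R_h$. |
| $y_t,\ I_t,\ V_t$ | Controlled state, safe interval and viable interval. |
| $p_0,\ p^*,\ p_{\rm med}$ | Clairvoyant, optimal causal and median failure probabilities. |
| $W_{trs},\ z_{trs}$ | Variance and safety margin of a fork. |
| $H,\ \sigma$ | Hurst exponent and scale of the errors. |
| $\bar\Phi$ | Standard normal tail function. |

## I. Introduction

Reserves held against load forecast errors are limited in two ways. Thermal units are limited in power, and storage plants are limited in energy. Nikseresht [1] showed that long memory makes the second limit severe, since a plant that takes a fixed share of each error needs a headroom of order $n^H$ over $n$ hours. The reserve program of [1] imposes chance constraints hour by hour and uses an affine policy, and joint constraints and recourse are left open there. An operator needs both, because a single violation is a failure and thermal units can restore the state of charge. Three lines of work bear on this problem.

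*Joint chance constraints with recourse.* Reservoir models with joint constraints use static decisions [2], discretized decision rules for a few stages [3], integer programs on scenario trees [4] or dynamic programming on a Markov state [5]. Under long memory, the state is the whole history. For inventory problems with additive convex costs, the dual-balancing policies of Levi *et al.* [6], [7] avoid this difficulty and are within a factor of two of optimal. A failure probability is neither additive over hours nor convex, and we know of no comparable guarantee for it.

*Rare failures under control.* Dupuis and Kushner [8] related the least escape probability of a controlled diffusion to a deterministic game, and Criens and Nendel [9] obtained small-noise game limits for Gaussian noise with memory. Such results characterize a limit by a game that remains to be solved. For Brownian errors, bang-bang control is optimal and has been used to size storage [10], but it makes no use of a predictable past.

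*Storage and long memory.* Hurst [11] sized reservoirs with hindsight and a constant release. For a one-sided buffer with fractional Brownian input, Norros [12] studied the tail of the content, and Zeevi and Glynn [13] found that its maximum grows as $(\log n)^{1/(2-2H)}$. Control with fractional noise has been treated for constant rates [14], quadratic costs [15] and proportional costs [16]. To our knowledge, the capacity needed under the best causal control has not been determined for any $H\neq\frac12$.

This paper solves the sizing problem and makes the following contributions.

1. *A near-optimal policy for every error law.* A median policy has at most twice the optimal joint failure probability, for any horizon and any information, including models with breaks, losses and weather forecasts. No deterministic rule that sees only the conditional law of the scenarios has a better guarantee. The idea of balancing two opposite risks comes from [6], [7], and the charging argument resembles that for vertex cover [17].
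2. *An explicit reliability exponent.* For Gaussian errors, the optimal failure probability equals an explicit normal tail up to a factor $6n^3$. Reserve sizing over all causal policies is thereby bracketed by two multiples of one linear program.
3. *The exact headroom under long memory.* We find the leading constant of the least headroom for every $H\in(0,1)$. As $H\to1$, the best causal policy becomes as good as a clairvoyant one, while affine policies become worse by an unbounded factor.

Section II sets up the model, Sections III to V present the three results and Section VI concludes. The supplementary material contains the full proofs.

## II. Problem Setting

Let $\mathcal F_1\subset\dots\subset\mathcal F_n$ be the information of the operator, with $\mathcal F_0$ trivial. The probability space is standard Borel, so conditional laws exist. We use three increasingly specific models.

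**Assumption 1 (Scalar storage).** The initial state $y_0$ is given. A causal policy chooses an $\mathcal F_t$-measurable state
$$y_t\in[\ell^-_t(y_{t-1}),\,\ell^+_t(y_{t-1})],$$
where $\ell_t^-\le\ell_t^+$ are $\mathcal F_t$-measurable random functions on $\mathbb R$, continuous and nondecreasing. The policy fails if $y_t\notin I_t$ for some $t\le n$. Here $I_t$ is a random compact interval, which may be empty and need not be known at hour $t$.

We call $(\ell_t^\pm,I_t)_{t\le n}$ the scenario. Its law is arbitrary. For example, let a plant deliver a power $v_t\in[-S_t,S_t]\cap[e_t-R_t,e_t+R_t]$, where $e_t$ is observed, and let its charge follow $y_t=\rho y_{t-1}-\chi(v_t)$. Here $\rho\in[0,1]$ describes leakage and the continuous increasing function $\chi$ describes conversion losses. Assumption 1 holds with $I_t=[-E,E]$, or with $I_t=\emptyset$ when no such $v_t$ exists.

**Assumption 2 (Gaussian errors).** The state $y_t$ is the cumulative thermal output, with
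$$y_0=0,\qquad |y_t-y_{t-1}|\le R_t,\qquad I_t=[X_t-E,\,X_t+E],$$
where $X_t=e_1+\dots+e_t$, and $E>0$ and $R_t\ge0$ are deterministic. The errors are centered and Gaussian, and each $\mathcal F_t$ is generated by variables that are jointly Gaussian with them.

The plant is then lossless and supplies the energy $X_t-y_t$. Lead times and Gaussian side information are allowed.

**Assumption 3 (Memory).** In addition to Assumption 2, $R_t=R>0$, the sequence $(e_t)_{t\in\mathbb Z}$ is stationary, and $\mathcal F_t$ is generated by $(e_h)_{h\le t}$ for $t\ge1$. Its spectral density $f$, normalized by $\operatorname{Var}e_t=\frac1{2\pi}\int_{-\pi}^\pi f$, has an integrable logarithm, and for some $H\in(0,1)$ and $\sigma>0$,
$$f(\lambda)\sim\sigma^2\,\Gamma(2H+1)\sin(\pi H)\,|\lambda|^{1-2H},\qquad\lambda\to0.$$

This gives $\operatorname{Var}X_m\sim\sigma^2m^{2H}$. It covers fractional Gaussian noise, ARFIMA processes with $d=H-\frac12$, and the sampled fractional Ornstein–Uhlenbeck process of [1] with $H\ge\frac12$.

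Throughout, $p^*$ is the infimum of the failure probability over all causal policies, and $p_0\le p^*$ is the failure probability of a clairvoyant who sees the whole scenario in advance.

## III. Dispatch by Medians

### A. Viable Intervals

In each scenario, let $V_t$ be the set of states at hour $t$ from which a clairvoyant can finish safely. With $I_0=\{y_0\}$,
$$V_n=I_n,\qquad V_t=\big\{y\in I_t:\ [\ell^-_{t+1}(y),\ell^+_{t+1}(y)]\cap V_{t+1}\neq\emptyset\big\}.\tag{1}$$
Since $\ell^\pm_{t+1}$ are continuous and nondecreasing, each $V_t$ is a compact interval or empty. Any successful trajectory has $y_t\in V_t$ for all $t$, and $p_0=\mathbb P(V_0=\emptyset)$.

### B. The Median Policy

The operator does not know $V_t$ but knows its conditional law. Algorithm 1 moves to the median of the endpoints, taken over the scenarios that have not yet been lost. A weight $w_t\in[0,1]$ records these scenarios, and fractional weights serve only to resolve ties.

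> **Algorithm 1: Median Policy**
>
> Set $w_0=\mathbf 1\{V_0\ne\emptyset\}$. For $t=1,\dots,n$:
>
> 1. Put $w=w_{t-1}$ and $\ell^\pm=\ell_t^\pm(y_{t-1})$. On $\{w>0\}$, write $[a,b]=V_t\cap[\ell^-,\ell^+]$.
> 2. Let $y_t$ be the smallest median of the measure $B\mapsto\mathbb E_t[w(\mathbf 1\{a\in B\}+\mathbf 1\{b\in B\})]$. If this measure is zero, take $y_t=\ell^-$.
> 3. Compute $\alpha=\mathbb E_t[w\mathbf 1\{a>y_t\}]$ and $\beta=\mathbb E_t[w\mathbf 1\{b<y_t\}]$.
> 4. Put $D^+=\mathbf 1\{a>y_t\}+\theta^+\mathbf 1\{a=y_t\}$ and $D^-=\mathbf 1\{b<y_t\}+\theta^-\mathbf 1\{b=y_t\}$. Take $\theta^+=0$ if $\alpha\ge\beta$ and $\theta^-=0$ if $\beta\ge\alpha$. Choose the remaining coefficient in $[0,1]$ so that $\mathbb E_t[wD^+]=\mathbb E_t[wD^-]$.
> 5. Set $w_t=w\,(1-D^+-D^-)$.

The weights depend on the future, but they influence decisions only through conditional expectations, so the policy is causal. In the *sampled* version, $\mathbb E_t$ is replaced by an average over $N$ independent scenarios drawn from the conditional law at hour $t$. Each sample needs one backward pass through (1) and one replay of the stored values of $y_h$ and $\theta^\pm_h$, $h<t$. No scenario tree is built.

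**Theorem 1 (Median policy).** Let Assumption 1 hold.

(i) Algorithm 1 is well defined, and its failure probability satisfies
$$p_{\rm med}\le 2p^*-p_0 .$$

(ii) The sampled version fails with probability at most $2p^*-p_0+8n/\sqrt N$.

(iii) No deterministic rule that selects its decisions from the conditional laws of the scenario observed so far can guarantee a failure probability of at most $cp^*$ with a constant $c<2$, even for $n=2$.

At each hour the policy gives up equal masses of scenarios above and below $y_t$. Any competitor stands on one side of $y_t$ and therefore loses one of the two groups. No mass is given up twice, so the factor does not grow with $n$. Part (i) also provides a certificate, since simulating one policy places $p^*$ in $[(p_{\rm med}+p_0)/2,\ p_{\rm med}]$.

## IV. Reserves From Forks

Under Assumption 2, a causal operator can be defeated by two futures that agree up to hour $t$. One requires a high $y_t$ to survive hour $s$, and the other requires a low $y_t$ to survive hour $r$. A *fork* is a triple $(t,r,s)$ with $0\le t\le n$ and $\max(t,1)\le r,s\le n$. Let $\sigma_{s|t}^2=\operatorname{Var}(X_s\mid\mathcal F_t)$, and define
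$$G_{trs}=2E+R(t,r]+R(t,s],$$
$$W_{trs}=\operatorname{Var}(\mathbb E_tX_s-\mathbb E_tX_r)+(\sigma_{r|t}+\sigma_{s|t})^2,\tag{2}$$
and $z_{trs}=G_{trs}/\sqrt{W_{trs}}$, with $z_{trs}=\infty$ if $W_{trs}=0$. In (2) the shared past contributes a variance, whereas the two futures add their standard deviations. The law of total variance gives
$$W_{trs}=\operatorname{Var}(X_s-X_r)+2\sigma_{r|t}\sigma_{s|t}+2\operatorname{Cov}(X_r,X_s\mid\mathcal F_t).\tag{3}$$

**Lemma 1 (Two futures).** Fix a fork and an $\mathcal F_t$-measurable $y$, and allow the errors to have any mean. Let $\Delta=\mathbb E_tX_s-\mathbb E_tX_r$, let $Z$ be an independent standard normal variable, and put
$$P^+=\mathbb P_t\big(X_s>y+E+R(t,s]\big),\qquad P^-=\mathbb P_t\big(X_r<y-E-R(t,r]\big).$$
Then
$$\min(P^+,P^-)\le\mathbb P_t\big((\sigma_{r|t}+\sigma_{s|t})Z+\Delta>G_{trs}\big)\le\max(P^+,P^-).$$
The same holds if all three events are defined by weak inequalities. Moreover, every causal policy fails at hour $r$ or hour $s$ with probability at least $\bar\Phi(z_{trs})$.

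Forks thus limit every policy. The median policy shows that, up to a polynomial factor, they are the only limitation.

**Theorem 2 (Reliability under optimal recourse).** Let Assumption 2 hold, and let $z_*$ be the minimum of $z_{trs}$ over all forks.

(i) The optimal joint failure probability satisfies
$$\bar\Phi(z_*)\le p^*\le p_{\rm med}\le3\sum_{(t,r,s)}\bar\Phi(z_{trs})\le6n^3\,\bar\Phi(z_*).\tag{4}$$

(ii) Given nonnegative prices $\pi^R_h$ and $\pi^E$, let $C(\varepsilon)$ be the infimum of the procurement cost over all $(R_1,\dots,R_n,E)$ for which $p^*\le\varepsilon<\frac12$. Let $C_{\rm LP}$ be the value of the linear program
$$\begin{aligned}\inf_{R_h\ge0,\ E>0}\ &\textstyle\sum_h\pi^R_hR_h+\pi^EE\\ \text{s.t. }\ &2E+R(t,r]+R(t,s]\ge\sqrt{W_{trs}}\quad\text{for every fork.}\end{aligned}\tag{5}$$
Then
$$\bar\Phi^{-1}(\varepsilon)\,C_{\rm LP}\le C(\varepsilon)\le\bar\Phi^{-1}\big(\varepsilon/(6n^3)\big)\,C_{\rm LP}.$$

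The ratio of the two multipliers tends to one when $\log(1/\varepsilon)/\log(2n)\to\infty$. Program (5) is therefore asymptotically exact for the multistage problem with a joint constraint and unrestricted recourse. At moderate risk levels the factor $6n^3$ is conservative, and the certificate of Theorem 1 is the sharper tool.

**Example 1 (Independent errors).** Let the errors be independent with variance $\sigma^2$ and observed as they occur, and let $R_t=R$. A fork with $t\ge1$ and branches of $i$ and $j$ hours has $W=\sigma^2(\sqrt i+\sqrt j)^2$. Over real $i$ and $j$, the margin is smallest at $i=j=E/R$, where $z^2/2=2ER/\sigma^2$. This is the familiar exponent of a Brownian motion pushed toward zero at rate $R$.

## V. Headroom Under Long Memory

### A. The Limiting Fork

Under Assumption 3, let $e_t=\sum_{k\ge0}\psi_k\xi_{t-k}$ be the Wold representation, with independent standard normal innovations $\xi_t$. Put $\Psi_k=\psi_0+\dots+\psi_k$, with $\Psi_k=0$ for $k<0$. Define
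$$c_H=\frac{\Gamma(2H)\sin(\pi H)}{\Gamma(H+\frac12)^2},\qquad g(v)=\sqrt{2Hc_H}\;v^{H-1/2}\,\mathbf 1\{v>0\}.$$
The function $k_s(v)=g(s-v)-g(-v)$ is the moving-average kernel of standard fractional Brownian motion [18]. Thus $\|k_s-k_r\|^2=|s-r|^{2H}$ in $L^2(\mathbb R)$, and $c_H$ is the fraction of the variance that cannot be predicted from the past.

**Lemma 2 (Scaling of predictions).** Let
$$k_s^T(v)=\sigma^{-1}T^{1/2-H}\big(\Psi_{\lfloor Ts\rfloor-j}-\Psi_{-j}\big),\qquad \tfrac{j-1}T<v\le\tfrac jT,\quad j\in\mathbb Z.$$
As $T\to\infty$, $k_s^T\to k_s$ in $L^2(\mathbb R)$, uniformly for $s$ in compact subsets of $[0,\infty)$.

It follows that a fork with $t\ge1$ and branches $\lfloor Tr\rfloor$ and $\lfloor Ts\rfloor$ has variance $\sigma^2T^{2H}(W_H(r,s)+o(1))$, where
$$W_H(r,s)=\|(k_s-k_r)\mathbf 1_{v<0}\|^2+\big(\|k_r\mathbf 1_{v>0}\|+\|k_s\mathbf 1_{v>0}\|\big)^2.\tag{6}$$
Expanding as in (3) gives, for $r\le s$,
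$$W_H(r,s)=(s-r)^{2H}+2c_H\Big[(rs)^H+2H\int_0^r\big(v(v+s-r)\big)^{H-1/2}dv\Big].\tag{7}$$
Set
$$\omega_H=\max_{0\le r\le1/2}W_H(r,1-r),\qquad\Theta_H=\tfrac12\,\omega_H^{1/(2-2H)}.$$

### B. The Least Headroom

Fix $\varepsilon\in(0,1)$. Let $E_n^{\rm cl}$, $E_n^*$ and $E_n^{\rm aff}$ be the infimal headrooms for which a clairvoyant, a causal policy and an affine policy, respectively, can keep the failure probability over $n$ hours at most $\varepsilon$.

In an affine policy, $y_t$ is a constant plus an element of the closed linear span of $(e_h)_{h\le t}$. Such a policy also fails if $|y_t-y_{t-1}|>R$. The class contains the share policy of [1] and all affine feedback on the history, with time-varying gains.

Our unit of energy is
$$\mathcal E_n=\gamma_H\,R^{-H/(1-H)}\,(2\sigma^2\log n)^{1/(2-2H)},\qquad\gamma_H=(1-H)H^{H/(1-H)},$$
which is the asymptotic maximum of the one-sided buffer in [13].

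**Theorem 3 (Headroom under long memory).** Let Assumption 3 hold and let $n\to\infty$.

(i) $E_n^{\rm cl}\sim\frac12\mathcal E_n$.

(ii) $E_n^*\sim\Theta_H\,\mathcal E_n$. More precisely, if $E=c\,\mathcal E_n$, the median policy fails with probability tending to zero when $c>\Theta_H$, and every causal policy fails with probability tending to one when $c<\Theta_H$.

(iii) If $H\ge\frac12$, then
$$\liminf_n\frac{E_n^{\rm aff}}{\mathcal E_n}\ge A_H:=\frac{J_H^{1/(2-2H)}}{\sqrt{\gamma_H}}\ge\sqrt{\frac2{1-H}},\qquad J_H=\frac{\Gamma(2H+1)(1+\sin\pi H)}2 .$$

(iv) With $q_H=c_H^{1/(2-2H)}$, we have $\frac12<\Theta_H\le1$ and
$$q_H\le\Theta_H\le\sqrt{\tfrac14+q_H^2}.$$
In particular, $\Theta_{1/2}=1$ and $\Theta_H\to\frac12$ as $H\to1$.

Parts (i) and (ii) follow from locating the worst fork, whose length is of order $(\log n)^{1/(2-2H)}$. With $d=H-\frac12$ this exponent is $1/(1-2d)$, the same as in the detection delay of [1]. Part (iii) rests on a quadratic trade-off between energy and power, and its constant $J_H$ is the one that appears in the fractional regulator of [15].

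**Table I. Asymptotic Headroom in Units of $\mathcal E_n$** (bounds of Theorem 3, rounded outward)

| $H$ | Clairvoyant | Best causal policy | Any affine policy |
|---|---|---|---|
| 0.50 | 0.5 | 1 | at least 2 |
| 0.75 | 0.5 | 0.58 to 0.77 | at least 3.96 |
| 0.80 | 0.5 | 0.5 to 0.61 | at least 4.79 |
| 0.85 | 0.5 | 0.5 to 0.513 | at least 6.02 |
| 0.90 | 0.5 | 0.5 to 0.50005 | at least 8.08 |

Table I shows that memory acts in two directions. It raises the growth exponent of $\mathcal E_n$, but it also announces large errors early enough for the operator to fill or empty the plant beforehand. For strong memory this recovers almost the entire value of foresight, and only a nonlinear policy can do so.

## VI. Conclusion

With one storage plant, the joint chance constraint can be met under full recourse to within a factor of two in probability, whatever the error law. For Gaussian errors the limiting obstacle is a pair of futures with a common past, which yields a linear program for reserves and the exact asymptotic headroom under long memory. The growth $n^H$ found in [1] is the cost of never restoring the state of charge.

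The results require a scalar state and a known error law. Theorems 2 and 3 also assume a lossless plant whose power limit does not bind, although Theorem 1 does not. Theorem 3 is asymptotic in $\log n$, so Theorems 1 and 2 should be used for a single day. Thermal ramp limits and several plants make the state multidimensional and are not covered.

---

# Supplementary Material

## S-I. Proofs

### A. Theorem 1 (Median Policy)

*The algorithm is well defined.* We show by induction that $w_t>0$ implies $y_t\in V_t$. This holds for $t=0$. If it holds for $t-1$, then $[a,b]$ is nonempty on $\{w>0\}$ by (1). All endpoints lie in $[\ell^-,\ell^+]$, so their median $y=y_t$ is admissible.

The measure in step 2 has total mass $2\mathbb E_tw$. Hence
$$\mathbb E_t[w\mathbf 1\{a>y\}]+\mathbb E_t[w\mathbf 1\{b>y\}]\le\mathbb E_tw,$$
that is, $\alpha\le\mathbb E_t[w\mathbf 1\{b\le y\}]$. Symmetrically, $\beta\le\mathbb E_t[w\mathbf 1\{a\ge y\}]$. The coefficient required in step 4 therefore exists.

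At most one of $\theta^\pm$ is nonzero and $a\le b$, so $D^+$ and $D^-$ are never both positive. Thus $0\le w_t\le w$. If $w_t>0$, then $a\le y\le b$, which completes the induction.

*(i)* Put $\mu_t^\pm=\mathbb E_t[wD^\pm]$. The policy succeeds wherever $w_n>0$, so
$$p_{\rm med}\le1-\mathbb Ew_n=p_0+\sum_{t=1}^n\mathbb E(\mu_t^++\mu_t^-).\tag{S1}$$

Suppose that $\alpha\ge\beta$, the other case being symmetric. Then $\theta^+=0$, and we claim that
$$wD^+>0\ \Rightarrow\ V_t\subset(y,\infty),\qquad wD^->0\ \Rightarrow\ V_t\subset(-\infty,y].\tag{S2}$$
If $wD^+>0$, then $a>y\ge\ell^-$, so $\min V_t=a>y$. If $wD^->0$, then $b\le y$, and it suffices to show that $b<\ell^+$, because then $\max V_t=b$. This is clear if $b<y$. If $b=y$, then $\theta^->0$, so $\alpha>0$. Some scenario then has $y<a\le\ell^+$, and $\ell^+$ is $\mathcal F_t$-measurable. This proves (S2).

Let $(y_t')$ be any causal policy and $F'$ its failure event, which contains $\{w_0=0\}$ and every event $\{y'_t\notin V_t\}$. By (S2), $F'$ occurs when $y_t'\le y$ and $wD^+>0$, and also when $y_t'>y$ and $wD^->0$. Since the comparison of $y_t'$ with $y$ is $\mathcal F_t$-measurable,
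$$\mathbb E_t\big[(w_{t-1}-w_t)\mathbf 1_{F'}\big]\ge\min(\mu_t^+,\mu_t^-).$$
Summing over $t$ and using $\sum_t(w_{t-1}-w_t)\le w_0$ gives
$$\mathbb P(F')\ge p_0+\sum_{t=1}^n\mathbb E\min(\mu_t^+,\mu_t^-).\tag{S3}$$
Combining (S1) and (S3),
$$p_{\rm med}\le2p^*-p_0+\sum_{t=1}^n\mathbb E|\mu_t^+-\mu_t^-|.\tag{S4}$$
The last sum vanishes by step 4.

*(ii)* Add the samples drawn up to hour $t$ to $\mathcal F_t$. This does not change the conditional law of the true scenario. Let $\mu_t^\pm$ be the exact conditional expectations of $wD^\pm$ for the values $y_t$ and $\theta^\pm$ computed from the samples. The derivation of (S4) is unchanged, with the empirical $\alpha$ and $\beta$ in the proof of (S2).

The empirical versions of $\mu_t^+$ and $\mu_t^-$ are equal, so it suffices to bound the two sampling errors. Condition on $\mathcal F_t$ and the earlier samples. By symmetrization, the expected supremum over $y$ of the sampling error of $w\mathbf 1\{a>y\}$ is at most
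$$\frac2N\,\mathbb E\max_{k\le N}\Big|\sum_{i\le k}\epsilon_iw^{(i)}\Big|\le\frac4{\sqrt N}.$$
Here the samples are sorted by decreasing $a$, the $\epsilon_i$ are independent signs, and the last step is Doob's $L^2$ inequality. The same supremum controls $w\mathbf 1\{a\ge y\}$ by taking limits, and hence $wD^+$ by convexity. The argument for $wD^-$ is identical, so $\mathbb E|\mu_t^+-\mu_t^-|\le8/\sqrt N$.

*(iii)* Let $n=2$, $\ell_t^-\equiv0$, $\ell_t^+\equiv1$ and $0<p\le\frac12$, and let $\mathcal F_1$ be trivial. Let $I_1$ equal $\{0\}$ or $\{1\}$ with probability $p$ each, and $[0,1]$ otherwise. If $I_1$ is a singleton, let $I_2=\{U\}$ with $U$ an independent uniform variable on $[0,1]$. Otherwise let $I_2=[0,1]$.

In system $j\in\{0,1\}$, let $\mathcal F_2$ reveal $I_1$, and let it reveal $U$ only if $I_1=\{j\}$. The case $I_1=\{1-j\}$ is then lost almost surely. The choice $y_1=j$ loses nothing else, so $p^*=p$, while any other choice fails with probability at least $2p$. The scenario has the same law in both systems. A rule of the stated kind therefore chooses the same $y_1$ in both, and it fails with probability at least $2p^*$ in one of them. ∎

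### B. Lemma 1 (Two Futures)

Put
$$A=y+E+R(t,s]-\mathbb E_tX_s,\qquad B=\mathbb E_tX_r-y+E+R(t,r].$$
Then $A+B=G_{trs}-\Delta$, and
$$P^+=\mathbb P_t(\sigma_{s|t}Z>A),\qquad P^-=\mathbb P_t(\sigma_{r|t}Z>B).$$
As sets of values of $Z$, these two events are upper half-lines, possibly empty or full, so they are nested. The event $\{(\sigma_{r|t}+\sigma_{s|t})Z>A+B\}$ contains their intersection and is contained in their union. This proves both inequalities, and the same argument applies to weak inequalities.

Now take $y=y_t$ for a causal policy. The reserve limits give $y_s\le y+R(t,s]$ and $y_r\ge y-R(t,r]$. The events defining $P^+$ and $P^-$ therefore force a failure at hour $s$ and hour $r$, respectively, so such a failure has probability at least $\mathbb E\max(P^+,P^-)$.

The variable $(\sigma_{r|t}+\sigma_{s|t})Z+\Delta$ is Gaussian with variance $W_{trs}$ and mean $\mathbb EX_s-\mathbb EX_r$. Exchanging $r$ and $s$ if necessary makes this mean nonnegative. The variable then exceeds $G_{trs}$ with probability at least $\bar\Phi(z_{trs})$. ∎

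### C. Theorem 2 (Reliability Under Optimal Recourse)

*(i)* The lower bound is Lemma 1. For the upper bound, backward induction in (1) shows that, for $t\ge1$, a nonempty $V_t$ equals
$$\Big[\max_{s\ge t}\big(X_s-E-R(t,s]\big),\ \min_{r\ge t}\big(X_r+E+R(t,r]\big)\Big].\tag{S5}$$

We first bound $p_0$. If $V_0=\emptyset$, take the largest $t$ with $V_t=\emptyset$. Then $I_t$ is at distance more than $R_{t+1}$ from $V_{t+1}$. By (S5), there is $s>t$ such that
$$|X_s-X_t|>2E+R(t,s]\ \text{ if }t\ge1,\qquad|X_s|>E+R(0,s]\ \text{ if }t=0.\tag{S6}$$
By (3) and the Cauchy–Schwarz inequality, $W_{tts}\ge\operatorname{Var}(X_s-X_t)$. The first event thus has probability at most $\bar\Phi(z_{tts})+\bar\Phi(z_{tst})$. The second has probability $2\bar\Phi(z_{0ss})$. Writing $S_0$ and $S_1$ for the sums of $\bar\Phi(z_{trs})$ over the forks with $t=0$ and $t\ge1$, we obtain $p_0\le2S_0+S_1$.

Next consider the median policy at hour $t$, where $\mu_t^+=\mu_t^-=:\mu_t$. Let $P_s^+$ and $P_r^-$ be the probabilities of Lemma 1 with weak inequalities and $y=y_t$. By (S2), its symmetric version and (S5),
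$$\mu_t\le\min\Big(\sum_{s\ge t}P_s^+,\ \sum_{r\ge t}P_r^-\Big)\le\sum_{r,s\ge t}\min(P_s^+,P_r^-).$$
The second inequality is the subadditivity of the minimum in each nonnegative argument. Lemma 1 and $G_{trs}>0$ give $\mathbb E\min(P_s^+,P_r^-)\le\bar\Phi(z_{trs})$. By (S1),
$$p_{\rm med}\le p_0+2S_1\le3(S_0+S_1).$$
There are at most $n^2+n^3\le2n^3$ forks, which completes (4).

*(ii)* If $p^*\le\varepsilon$, then $z_*\ge\bar\Phi^{-1}(\varepsilon)>0$ by (4). Dividing the reserves and the headroom by $\bar\Phi^{-1}(\varepsilon)$ gives a feasible point of (5). Conversely, multiplying a feasible point by $\bar\Phi^{-1}(\varepsilon/(6n^3))$ gives $p_{\rm med}\le\varepsilon$ by (4). ∎

### D. Lemma 2 (Scaling of Predictions)

Put $C_f=\sigma^2\Gamma(2H+1)\sin(\pi H)$ and $\hat\psi(\rho)=\sum_k\psi_k\rho^k$. Since $\log f$ is integrable, the Wold innovations generate the same past as the errors, and the Kolmogorov–Szegő formula [19] gives
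$$\log\hat\psi(\rho)=\frac1{4\pi}\int_{-\pi}^\pi\frac{1-\rho^2}{|1-\rho e^{i\lambda}|^2}\log f(\lambda)\,d\lambda,\qquad0\le\rho<1.$$
The function $\log f(\lambda)-\log C_f-(1-2H)\log|1-e^{i\lambda}|$ is integrable and tends to zero at the origin, so its Poisson integral tends to zero as $\rho\uparrow1$. The Poisson integral of $\log|1-e^{i\lambda}|$ is $\log(1-\rho)$. Hence
$$\hat\psi(\rho)\sim\sqrt{C_f}\,(1-\rho)^{1/2-H}.$$

Fix $s$. We have $X_m=\sum_j(\Psi_{m-j}-\Psi_{-j})\xi_j$, so
$$\|k_s^T\|^2=\frac{\operatorname{Var}X_{\lfloor Ts\rfloor}}{\sigma^2T^{2H}}\to s^{2H}=\|k_s\|^2.$$
For $p>0$, summing the series gives
$$\int k_s^T(v)e^{pv}dv=\frac{T^{1/2-H}}{\sigma p}\big(e^{p\lfloor Ts\rfloor/T}-1\big)\hat\psi(e^{-p/T})\to\frac{\sqrt{C_f}}\sigma\,(e^{ps}-1)\,p^{-H-1/2}.$$
The limit equals $\int k_s(v)e^{pv}dv$, because $\sqrt{2Hc_H}\,\Gamma(H+\frac12)=\sqrt{C_f}/\sigma$.

All these kernels vanish on $(s,\infty)$, and the exponentials $e^{pv}$ span a dense subspace of $L^2(-\infty,s)$. Thus $k_s^T\to k_s$ weakly, and convergence of the norms makes the convergence strong. Finally, stationarity and $\operatorname{Var}X_m\le Cm^{2H}$ give $\|k_s^T-k_r^T\|\le C'(|s-r|+1/T)^H$, so the convergence is locally uniform. ∎

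### E. Theorem 3 (Headroom Under Long Memory)

Put
$$\zeta=\sqrt{2\log n},\qquad T=(\sigma\zeta/R)^{1/(1-H)},\qquad E=\eta RT,$$
with $\eta>0$ fixed. Then $RT=\zeta\sigma T^H$ and $\mathcal E_n=\gamma_HRT$, and $T$ grows as a power of $\log n$. Differentiation gives, for $\omega>0$,
$$\sup_{\tau>0}\big(\sqrt\omega\,\tau^H-\tau\big)=\gamma_H\,\omega^{1/(2-2H)}.\tag{S7}$$

The lower bounds all use the following *block principle*. Cut the horizon into blocks of $B=O(T)$ hours and ignore the first block. Suppose that each other block $(t_0,t_0+B]$ has an $\mathcal F_{t_0+B}$-measurable event that forces failure and has conditional probability at least $\bar\Phi((1-\delta)\zeta)$ given $\mathcal F_{t_0}$, for a fixed $\delta\in(0,1)$. Then the probability of success is at most
$$\big(1-\bar\Phi((1-\delta)\zeta)\big)^{\lfloor n/B\rfloor-1}\to0,$$
because $\bar\Phi((1-\delta)\zeta)=n^{-(1-\delta)^2+o(1)}$ and $n/B=n^{1-o(1)}$. We prove (ii) first.

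*(ii), upper bound.* Let $\eta>\gamma_H\Theta_H$. By (S7), there is $\delta>0$ with
$$2\eta+\tau\ge(1+\delta)^2\sqrt{\omega_H}\,\tau^H\qquad\text{for all }\tau>0.$$
For a fork, let $m=(r-t)+(s-t)$. Forks with $m=0$ have $W=0$ and contribute nothing to (4). The triangle inequality in (2) gives
$$\sqrt{W_{trs}}\le\sqrt{\operatorname{Var}(X_r-X_t)}+\sqrt{\operatorname{Var}(X_s-X_t)}\le C\sigma m^H.\tag{S8}$$
For $t=0$ we read $X_0=0$. With $\tau=m/T$, every fork therefore satisfies
$$z_{trs}\ge\zeta\,\frac{2\eta+\tau}{C\tau^H}\ge c\,\zeta,$$
where $c>0$ denotes a constant. We split the sum in (4) into three parts, noting that each pair $(t,m)$ carries at most $m+1$ forks.

- If $m\ge T^2$, then $\tau\ge\sqrt m$ and $z_{trs}\ge c\,\zeta m^{(1-H)/2}$. These forks contribute at most $(n+1)\sum_{m\ge T^2}(m+1)\,n^{-c^2m^{1-H}}\to0$.
- If $m<T^2$ and $t=0$, the contribution is $O(T^4n^{-c^2})\to0$.
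- Let $m<T^2$ and $t\ge1$. Lemma 2, applied with scale $m$, gives $m_0$ such that $\sqrt{W_{trs}}\le(1+\delta)\sigma\sqrt{\omega_H}\,m^H$ for $m\ge m_0$, and then $z_{trs}\ge(1+\delta)\zeta$. The same bound on $z_{trs}$ holds for $m<m_0$ and large $n$, since $E/\zeta\to\infty$. The contribution is $O(nT^4n^{-(1+\delta)^2})\to0$.

Hence $p_{\rm med}\to0$.

*(ii), lower bound.* Let $\eta<\gamma_H\Theta_H$. The function $W_H$ is homogeneous of degree $2H$. By (S7), there are $r,s\ge0$ and $\delta>0$ with
$$2\eta+r+s<(1-\delta)\sqrt{W_H(r,s)}.$$
Let $W_H^{M}$ be (6) with $\mathbf 1_{v<0}$ replaced by $\mathbf 1_{-M<v<0}$. By monotone convergence, the inequality still holds for $W^M_H$ when $M$ is large enough.

Take $B=\lfloor MT\rfloor+\lfloor T\max(r,s)\rfloor$. In the block after $t_0$, consider the fork at $t=t_0+\lfloor MT\rfloor$ with branches $\lfloor Tr\rfloor$ and $\lfloor Ts\rfloor$. Given $\mathcal F_{t_0}$, the errors are Gaussian with some mean, and only the innovations after $t_0$ are random. By Lemma 2, the conditional variance of this fork is $\sigma^2T^{2H}(W_H^M(r,s)+o(1))$. Its margin is therefore at most $(1-\delta)\zeta$ for large $n$. Lemma 1 holds for every mean, so the block principle applies, uniformly over causal policies.

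Since $p^*$ is nonincreasing in $E$, the two bounds prove (ii).

*(i)* If $\eta>\gamma_H/2$, apply a union bound to (S6). The three estimates above apply with $\operatorname{Var}X_m\sim\sigma^2m^{2H}$ in place of the fork variance and with $1$ in place of $\omega_H$. They give $p_0\to0$.

If $\eta<\gamma_H/2$, choose $\tau$, $M$ and $\delta$ with $2\eta+\tau<(1-\delta)\|k_\tau\mathbf 1_{v>-M}\|$. Put $t=t_0+\lfloor MT\rfloor$ and $m=\lfloor\tau T\rfloor$. The event $|X_{t+m}-X_t|>2E+Rm$ defeats even a clairvoyant. By Lemma 2, for large $n$ its conditional probability is at least $\bar\Phi((1-\delta)\zeta)$, whatever the conditional mean. The block principle gives $p_0\to1$.

*(iii)* Let $L>0$, let $(Y_k)$ be any sequence with $Y_{-1}=0$, and let $(\varphi_k)_{k\ge0}$ vanish for $k>K$. Applying $a^2\ge2ab-b^2$ to each square gives
$$\begin{aligned}\sum_{k=0}^{K}\big[(\Psi_k-Y_k)^2+L^2(Y_k-Y_{k-1})^2\big]\ \ge\ \sum_{k=0}^K\big[&2(\varphi_k-\varphi_{k+1})\Psi_k\\&-(\varphi_k-\varphi_{k+1})^2-L^{-2}\varphi_k^2\big].\end{aligned}\tag{S9}$$
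The terms in $Y$ cancel because $\sum_k\varphi_k(Y_k-Y_{k-1})=\sum_k(\varphi_k-\varphi_{k+1})Y_k$.

Take $L=\tau T$ and $\varphi_k=\sigma T^{H+1/2}\varphi(k/T)$, where $\varphi$ is smooth with compact support in $[0,\infty)$ and $\varphi(0)$ is unrestricted. By Lemma 2, the right side of (S9) is $\sigma^2T^{2H}(Q(\varphi)+o(1))$, where
$$Q(\varphi)=2\int_{[0,\infty)}\varphi\,dg-\int_0^\infty\big(\varphi'^2+\tau^{-2}\varphi^2\big).$$

For $H=\frac12$, the measure $dg$ is a unit mass at zero. For $H>\frac12$, it has a density $g'$ that is integrable near zero and square integrable at infinity. In both cases the linear term is bounded on the Sobolev space $H^1(0,\infty)$, in which our test functions are dense. The supremum of $Q$ is therefore given by the Neumann Green function:
$$\sup_\varphi Q(\varphi)=\frac\tau2\iint\big(e^{-|u-v|/\tau}+e^{-(u+v)/\tau}\big)\,dg(u)\,dg(v)=J_H\,\tau^{2H}.$$
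The last equality is immediate for $H=\frac12$. For $H>\frac12$, it follows by scaling from two identities. The first is $\int e^{-v}dg(v)=\sqrt{\Gamma(2H+1)\sin\pi H}$. The second is the covariance density of fractional noise, $\int_0^\infty g'(v)g'(v+h)\,dv=H(2H-1)h^{2H-2}$, which gives $\iint e^{-|u-v|}dg\,dg=\Gamma(2H+1)$.

Now let $\eta<\gamma_HA_H$. Equivalently,
$$\eta^2<\gamma_HJ_H^{1/(1-H)}=\sup_{\tau>0}\big(J_H\tau^{2H}-\tau^2\big).$$
Choose $\tau$, $\delta$ and $\varphi$ with $\eta^2+\tau^2<(1-\delta)^3Q(\varphi)$. Let $K=O(T)$ cover the support of $(\varphi_k)$, and choose $B=O(T)$ with $K\le\delta B$.

Fix an affine policy and an hour $j>t_0$, and let $Y_k$ be the coefficient of $\xi_j$ in $y_{j+k}$. Causality gives $Y_{-1}=0$. The coefficient of $\xi_j$ in $X_{j+k}-y_{j+k}$ is $\Psi_k-Y_k$, and its coefficient in $y_{j+k}-y_{j+k-1}$ is $Y_k-Y_{k-1}$. Summing (S9) over $t_0<j\le t_0+B-K$ gives, for large $n$,
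$$\frac1B\sum_{t=t_0+1}^{t_0+B}\Big[\operatorname{Var}(X_t-y_t\mid\mathcal F_{t_0})+\tau^2T^2\operatorname{Var}(y_t-y_{t-1}\mid\mathcal F_{t_0})\Big]>\frac{\sigma^2T^{2H}(\eta^2+\tau^2)}{(1-\delta)^2}.$$
These conditional variances are deterministic. Recall that $E/\zeta=\eta\sigma T^H$ and $R/\zeta=\sigma T^{H-1}$. At some fixed hour of the block, therefore, either $X_t-y_t$ has conditional standard deviation above $E/((1-\delta)\zeta)$, or $y_t-y_{t-1}$ has conditional standard deviation above $R/((1-\delta)\zeta)$. The corresponding limit is violated with conditional probability at least $\bar\Phi((1-\delta)\zeta)$, whatever the conditional mean. The block principle proves the lower bound $A_H$.

It remains to bound $A_H$. With $x=(1-H)/H\in(0,1]$, we have $H^{H/(1-H)}=(1+x)^{-1/x}\le\frac12$, so $\gamma_H\le(1-H)/2$. Also $J_{1/2}=J_1=1$, and on $[\frac12,1]$,
$$\frac{d^2}{dH^2}\log J_H=4\sum_{k\ge0}\frac1{(2H+1+k)^2}-\frac{\pi^2}{1+\sin\pi H}\le4\Big(\frac{\pi^2}6-1\Big)-\frac{\pi^2}2<0.$$
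Hence $J_H\ge1$ and $A_H\ge\sqrt{2/(1-H)}$.

*(iv)* Let $r+s=1$ and $r\le s$. The triangle inequality in (6) gives $W_H(r,s)\le(r^H+s^H)^2\le4^{1-H}$, so $\Theta_H\le1$. By (7),
$$W_H(r,1-r)\ge(1-2r)^{2H}+2c_H\big(r(1-r)\big)^H,$$
which exceeds one for small $r>0$ because $H<1$. Hence $\Theta_H>\frac12$. The choice $r=s=\frac12$ gives $\omega_H\ge4^{1-H}c_H$, that is, $\Theta_H\ge q_H$.

For the remaining bound, the Cauchy–Schwarz inequality shows that the bracket in (7) is at most $2(rs)^H$. With $x=(s-r)^2$ we have $rs=(1-x)/4$, and Hölder's inequality gives
$$W_H(r,s)\le x^H+4^{1-H}c_H(1-x)^H\le(1+4q_H^2)^{1-H}.$$
Thus $\Theta_H\le\sqrt{\frac14+q_H^2}$. Finally, $c_{1/2}=1$, and $c_H\to0$ as $H\to1$, which gives the last two claims. ∎
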